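# A Logarithmic Joukowsky Law for Plug-and-Play Operation of District Heating Networks with Incrementally Passive Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based control keeps the hydraulic equilibria of a district heating network stable when units connect or disconnect. It does not bound the pressure surges that these operations cause, and the classical formulas of Joukowsky and Michaud concern a single pipe. We prove surge bounds for networks of any size and topology, described by the water hammer equations with monotone friction and time-invariant, incrementally passive devices. The network starts at a steady state, and prescribed flows are ramped by a total amount $\Delta$ with ramp time $T$. The bounds involve only a route from each switched or observed point to a pressure holding unit. Let these routes have surge impedance at most $Z$, resistance at most $R$ and travel time at most $\tau$. For Lipschitz friction on the routes, the surge at time $t$ is at most a universal multiple of $(Z+R)\Delta\log(2+t/T)$. Darcy–Weisbach friction adds a term quadratic in $\Delta\log(2+t/T)$. If the routes are frictionless, $t$ can be replaced by $\tau$, and Michaud's bound holds with its classical constant. For linear networks with frictionless routes and $\tau\ge T$, the worst possible surge is $Z\Delta\,(\frac2\pi\ln\frac\tau T+c)$ with $0.74\le c\le 2.45$. Equilibrium-independent passivity alone implies no such bound.

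## I. Introduction

The pressure in a district heating network (DHN) must stay between the vapor pressure and the rating of the pipes at all times. Distributed generation units (DGUs) and actively controlled consumers make this harder to ensure, because they are switched often and interact through meshed pipe systems [1], [2].

Strehle et al. [1] address such plug-and-play operation through equilibrium-independent passivity (EIP). They design local controllers that make each subsystem EIP and deduce stability of the hydraulic equilibrium from the interconnection structure. Their model neglects the compressibility of water, and their conclusion is asymptotic. It leaves open how far the pressure moves during a plug-and-play operation, and whether this too can be certified without a model of the whole network.

For one frictionless pipe between a reservoir and a valve, the answer is classical [3]–[5]. Let the pipe have surge impedance $Z$ and wave travel time $\tau$, and let the flow be ramped by $\Delta$ in time $T$. Then the surge is at most

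$$Z\Delta\quad\text{(Joukowsky)}\qquad\text{and}\qquad 2Z\tau\Delta/T\quad\text{(Michaud)}.$$

Compound and branched pipes have long been studied case by case [6], and they can produce larger surges than a single pipe [7]. For one bifurcation, the computations in [8] show twice the single-pipe overpressure. Surge analysis of networks therefore rests on simulation.

On the theoretical side, [9] and [10] establish stability in the energy norm for networks of damped wave equations. Such estimates do not control pointwise pressures. Time-domain bounds for linear passive systems are derived from positive realness in [11], [12], which are the closest precursors of our linear result. We are not aware of a pointwise surge bound that is independent of the surrounding network.

### A. Contributions

First, we identify a local device property that limits surges. EIP does not suffice (Proposition 1), but incremental passivity does. The pump controllers of [1] have this property, and we give a valve controller that has it (Proposition 2).

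Second, we bound the surge caused by prescribed flow ramps from a steady state, in nonlinear networks of such devices (Theorem 1). The bound depends only on routes to a pressure holding unit, whose friction is assumed to be Lipschitz plus quadratic. All other pipes and devices may be unknown.

Third, we determine the worst case for linear networks with frictionless routes up to an additive constant (Theorems 2 and 3). Joukowsky's value must be multiplied by $\frac2\pi\ln(\tau/T)+O(1)$. A main that narrows towards the consumer attains this factor within one round trip of the wave.

## II. System Setup and Hydraulic Modeling

A DHN is a finite digraph whose edges are pipes and devices. One node, the *ground*, has constant pressure. Every other node $j$ is the end of at least one pipe and has a pressure $p_j$ shared by all incident edges. The net flow from $j$ into these edges equals an external injection $u_j(t)$. Any interior point of a pipe can be declared a node.

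### A. Pipes

A pipe $i$ with cross-section $A_i$ and wave speed $c_i$ has surge impedance $Z_i=\rho c_i/A_i$, where $\rho$ is the density. We measure position by the wave travel time $\xi\in[0,\tau_i]$. Flow and pressure obey the water hammer equations [5]

$$Z_i\,\partial_tq+\partial_\xi p+\lambda_i(q)=0,\qquad \partial_tp+Z_i\,\partial_\xi q=0. \tag{1}$$

The function $\lambda_i$ describes friction and elevation. The *inertance* of the pipe is $Z_i\tau_i$.

### B. Devices

A device $i$ is a two-terminal component together with its controller. It has a pressure drop $d_i$, a flow $q_i$ and a finite-dimensional, possibly empty, state $x_i$. Throughout, $\delta$ denotes the difference between two trajectories.

**Assumption 1.** Each $\lambda_i$ is continuous and nondecreasing. Each device is time-invariant and incrementally passive [13] with a positive definite quadratic storage function, that is,

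$$\tfrac{d}{dt}\tfrac12\|\delta x_i\|_i^2\le \delta d_i\,\delta q_i \tag{2}$$

for any two of its trajectories.

Two types of device have a special role.

- A *resistor* is a static relation $d_i=\lambda_i(q_i)$, such as a valve with a fixed stem.
- A *regulator* with inertance $Q_i>0$ has a state component $r_i$ such that $d_i-d_i^*=Q_i\dot r_i$ for a constant $d_i^*$. This component enters $\|x_i\|_i^2$ only through the term $Q_ir_i^2$. An *ideal* regulator has $d_i=d_i^*$ and zero inertance.

The network state $x$ has the energy norm

$$\|x\|^2=\sum_{\text{pipes}}\int_0^{\tau_i}\Big(Z_iq^2+\frac{p^2}{Z_i}\Big)d\xi+\sum_{\text{devices}}\|x_i\|_i^2 ,$$

with inner product $\langle\cdot,\cdot\rangle$.

### C. Plug-and-Play Maneuvers

A switched unit is described by its flow. Its initial flow is a constant-flow device, which satisfies (2) trivially. The change of its flow enters through the injections.

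**Definition 1.** A *maneuver of size $\Delta>0$ and ramp time $T>0$* is a family of absolutely continuous injections $u_j$ that vanish for $t\le0$, have compactly supported derivatives, and satisfy

$$\int_{\mathbb R}|\dot u_j|\,dt\le\Delta_j,\qquad \operatorname{Var}_{\mathbb R}(\dot u_j)\le\frac{2\Delta_j}{T},\qquad\sum_j\Delta_j=\Delta. \tag{3}$$

Nodes with $\Delta_j>0$ are called *switched*.

Any finite collection of linear ramps qualifies if each lasts at least $T$ and their absolute heights add up to $\Delta$. Their locations and starting times are arbitrary. A consumer between the supply and return layers contributes one ramp at each terminal.

A *solution* equals a steady state $\bar x$ for $t\le0$ and satisfies the model almost everywhere. It is locally Lipschitz in time in the energy norm, its pipe variables are locally bounded in time with values in $H^1$, and its device flows are locally bounded. In particular, its pressures are continuous. Our upper bounds are a priori estimates for every solution. We do not study existence.

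### D. Anchors

**Definition 2.** An *anchor* of a node $j$ is the union of two simple paths that start at $j$:

- the *main path* ends at the ground and consists of pipes, resistors and regulators;
- the *lead* consists of pipes, resistors and ideal regulators.

The two paths may share an initial segment and have no other edge in common.

Typically the lead is the part of the main path before the first non-ideal regulator. If all regulators are ideal, it can be the whole main path. We write $\int_j$ for the integral over the pipes of the anchor plus the sum over its resistors.

**Assumption 2.** The observed node $b$ and all switched nodes have anchors with the following properties, for common constants $Z,\tau>0$ and $R,K\ge0$.

**(a)** The lead has travel time $\theta_j\le\tau$, and its pipes satisfy $Z_i\le Z$. The total inertance of the anchor is at most $Z\theta_j$.

**(b)** On the anchor, $\lambda_i(q)=\lambda_i^0(q)+k_i|q|q$, where $k_i\ge0$ and $\lambda_i^0$ is nondecreasing with Lipschitz constant $l_i$. With $\bar q$ the initial steady flow,

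$$\int_j\big(l+2k|\bar q|\big)\le R,\qquad \int_jk\le K .$$

Thus $R$ bounds the small-signal resistance of the anchor, and $K$ bounds its Darcy–Weisbach coefficient. If the anchor is a single path with ideal regulators, (a) only says that its travel time is at most $\tau$ and its impedances are at most $Z$.

**Remark 1.** The architecture of [1] provides anchors. Each of its two hydraulic layers is connected by pipes, and a grid-forming DGU joins the layers [1, Proposition 1]. A dynamic pressure holding unit connects them to the ground. By Proposition 2 below, the pumps on this route are regulators.

## III. Problem Formulation and Approach

**Problem 1.** Bound $|p_b(t)-\bar p_b|$ in terms of $t$, the maneuver data $\Delta,T$ and the anchor data $Z,\tau,R,K$ alone. Determine how large the surge can actually be.

### A. Approach

We compare the solution with its own time shifts $x(t-h)$. Incremental passivity removes everything outside the anchors from this comparison. The anchors of the switched nodes limit the energy of the difference, and the anchor of $b$ converts that energy into a pressure estimate. Each dyadic time scale $h\ge T$ then contributes a bounded amount, and the logarithm counts the scales.

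The use of contraction estimates at all scales is in the spirit of nonlinear interpolation [14] and of the Brezis–Gallouet inequality [15]. The restriction to one route is a dynamic version of Thomson's principle for resistor networks [16].

## IV. Passivity-Based Control Design

The comparison with time shifts needs more than EIP. The next result shows that some stronger property is indeed required.

**Proposition 1.** If (2) is replaced by EIP with a quadratic storage function, then $\sup_{t\le2}|p_b(t)-\bar p_b|$ is unbounded over the networks and maneuvers with $Z=\tau=\Delta=T=1$ and $R=K=0$.

*Proof.* See Appendix A.

Consider now the pumps of [1], with pressure rise $p_P=-d$ and positive parameters. Under pressure control, the closed loop is

$$J_P\dot\chi=-R_P\chi-(p_P-p^*),\qquad C_P\dot p_P=\chi-r-q,\qquad Q_I\dot r=p_P-p^*. \tag{4}$$

Under flow control, with $\kappa:=Q_I(K_P+1)-C_P>0$, it is

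$$J_P\dot q_P=-(1+K_P)p_P-R_Pq_P-r,\qquad C_P\dot p_P=q_P-q,\qquad Q_I\dot r=q-q^*. \tag{5}$$

For a valve, let $\mu(q)$ be the pressure drop when fully open, with $\mu$ increasing and $\mu(0)=0$. We assume that the valve can close completely and blocks reverse flow. The controller commands an additional drop $\vartheta\ge0$:

$$\begin{gathered}\vartheta=\max\{0,\ r+K_P(q-q^*)\},\qquad T_I\dot r=\vartheta-r,\\ q\ge0,\qquad d\le\mu(q)+\vartheta\ \text{ with equality if }q>0,\end{gathered} \tag{6}$$

where $K_P,T_I>0$. For $q>0$, this corresponds to the valve input $u_{\mathrm v}=1+\vartheta/\mu(q)\ge1$ of [1]. At a steady state with $q>0$, either $q=q^*$, or the valve is fully open and $q<q^*$. The controller has the form of the multiplier update in augmented primal-dual dynamics [17].

**Proposition 2.** Resistors, linear elasticity capacitors and the devices (4), (5), (6) satisfy (2). The pump (4) is a regulator with inertance $Q_I$.

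*Proof.* See Appendix B.

**Remark 2.** We do not claim (2) for the valve controller of [1]. Its linearization at a positive flow setpoint has an impedance $a_0+a_1/s$ with $a_0,a_1>0$, so it is covered by the linear result, Theorem 2.

## V. Modular Surge Analysis

### A. Comparison of Two Solutions

Let Assumptions 1 and 2 hold. For two solutions, put $y=\delta x$, $v=\delta u$ and $|v|=\sum_j|v_j|$. Let $D\ge0$ be the integral of $\delta\lambda\,\delta q$ over all pipes plus its sum over all resistors. Suppose that, on the time interval considered, the secant resistance of each anchor satisfies

$$\int_j\frac{\delta\lambda}{\delta q}\le\varrho\quad\text{for almost all }t, \tag{7}$$

where $0/0:=0$.

**Lemma 1.** The difference of the two solutions satisfies

$$\tfrac{d}{dt}\tfrac12\|y\|^2\le-D+\sum_jv_j\,\delta p_j . \tag{8}$$

Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz and nonincreasing with $\psi(0)=1$. For each node $j$ in Assumption 2, there are constant vectors $f_j,g_j$ such that

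$$\delta p_j=\tfrac{d}{dt}\langle f_j,y\rangle+\langle g_j,y\rangle+\varphi_j,\qquad|\varphi_j|\le\sqrt{\varrho D}, \tag{9}$$

$$\|f_j\|^2\le Z\int_0^{\theta_j}\psi^2,\qquad\|g_j\|^2\le Z\int_0^{\theta_j}\psi'^2,\qquad\langle f_j,g_{j'}\rangle=0\ \text{ for all }j,j'. \tag{10}$$

**Lemma 2.** Let $\|f_j\|\le F_0$ and $\|g_j\|\le F_1$ at the switched nodes. Then, with all integrals over $[t_0,t_1]$,

$$\Big(\|y(t_1)\|^2+\int D\Big)^{1/2}\le\|y(t_0)\|+F_0\Big(|v(t_0)|+\int|\dot v|+|v(t_1)|\Big)+F_1\int|v|+\Big(\varrho\int|v|^2\Big)^{1/2}. \tag{11}$$

*Proofs.* See Appendix C.

### B. Nonlinear Networks

Write $\log^+=\max\{0,\log\}$, and define

$$\Theta:=\sup_{t'\ge0}\frac{\|x(t')-\bar x\|^2}{(Z+R)\Delta^2}\in[0,\infty].$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and consider any solution under a maneuver of size $\Delta$ and ramp time $T$.

**(a)** For every $t>0$,

$$|p_b(t)-\bar p_b|\le5n\Delta\,\max\{Z+R,\ 5Kn\Delta\},\qquad n=7+\Big\lceil\log_2^+\frac{\min\{t,\Theta\}}{T}\Big\rceil. \tag{12}$$

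**(b)** Suppose that $R=K=0$, and let $L\le Z\tau$ be the largest inertance of the main paths. Then, for every $t>0$,

$$|p_b(t)-\bar p_b|\le\min\Big\{\frac{2L\Delta}{T},\ \ Z\Delta\Big(9+2\Big\lceil\log_2^+\frac\tau T\Big\rceil\Big)\Big\}. \tag{13}$$

*Proof.* See Appendix D.

**Remark 3.** With $\min\{t,\Theta\}$ replaced by $t$, (12) contains no information about the network outside the anchors. If the final injections admit a steady state $\bar x'$, then $\|x-\bar x'\|$ is nonincreasing after the maneuver, by (8). In that case $\Theta<\infty$ and (12) is uniform in time. The rest of the network then enters only through the logarithm of an energy.

**Remark 4.** The first bound in (13) is Michaud's formula with its single-pipe constant. Only the anchors need to be frictionless. Loops, dead ends, nonlinear friction and controllers elsewhere cannot invalidate it, as long as Assumption 1 holds.

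### C. Linear Networks

Call a DHN *linear* if all $\lambda_i$ are affine and every device is either an ideal regulator or, in deviation variables, a finite-dimensional linear system with a real-rational, positive real admittance $Y_i(s)$. Put

$$\Lambda(a):=\tfrac2\pi\ln^+a+2.45 .$$

**Theorem 2.** Under the hypotheses of Theorem 1, a linear DHN satisfies, for every $t>0$,

$$|p_b(t)-\bar p_b|\le Z\Delta\,\Lambda\Big(\frac{\min\{t,\tau\}}{T}\Big)+R\Delta\,\Lambda\Big(\frac tT\Big). \tag{14}$$

*Proof.* See Appendix E.

### D. Worst-Case Networks

**Theorem 3.** Let the maneuver be a single linear ramp of height $\Delta$ on $[0,T]$ at the node $b$.

**(a)** For all $Z>0$ and $\tau\ge T$, there is a series connection of frictionless pipes from an ideal pressure holding unit to $b$ with the following properties. Its travel time is at most $\tau$, its impedances increase towards $b$ up to $Z$, and at some time $t\le2\tau+T$,

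$$p_b(t)-\bar p_b\le-Z\Delta\Big(\frac2\pi\ln\frac\tau T+0.74\Big).$$

**(b)** For all $R>0$ and $t\in\{4T,6T,\dots\}$, there is a linear DHN that satisfies Assumptions 1 and 2 with this $R$, with $K=0$ and with arbitrarily small $Z$ and $\tau$, such that

$$p_b(t)-\bar p_b\le-\frac{R\Delta}{2\pi}\ln\frac{t}{3T}.$$

*Proof.* See Appendix F.

Theorems 2 and 3(a) determine the worst case. For $\tau\ge T$, take the supremum over all times, all maneuvers and all linear DHNs that satisfy Assumptions 1 and 2 with $R=0$. Then

$$\frac2\pi\ln\frac\tau T+0.74\ \le\ \sup\frac{|p_b(t)-\bar p_b|}{Z\Delta}\ \le\ \frac2\pi\ln\frac\tau T+2.45 . \tag{15}$$

Theorem 3 also shows that the logarithm in Theorem 1 is needed for both the $Z$ term and the $R$ term. In particular, for $R>0$ no bound can be both uniform in time and independent of the rest of the network.

## VI. Numerical Illustration

Table I compares the surge in the pipeline of Theorem 3(a), evaluated from (24), with the upper bound in (15). Joukowsky's formula predicts the value 1 in every column.

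**Table I. Surge in units of $Z\Delta$**

| Number of pipes | 2 | 5 | 11 | 101 |
|---|---|---|---|---|
| $\tau/T$ | 1.5 | 4.5 | 10.5 | 100.5 |
| Narrowing main | 1.50 | 2.13 | 2.64 | 4.07 |
| Upper bound in (15) | 2.71 | 3.41 | 3.95 | 5.39 |

A positive injection corresponds to a consumer that shuts off. The pressure first rises by $Z\Delta$. The larger excursion is the subsequent drop, so the worst case in this example is a cavitation risk.

## VII. Conclusion

Incremental passivity turns plug-and-play operation into a pointwise pressure guarantee that requires data only along routes to a pressure holding unit. For frictionless routes, Michaud's formula carries over to networks unchanged, while Joukowsky's formula acquires a logarithm whose sharp coefficient in the linear case is $2/\pi$.

The results concern prescribed flow changes from a steady state in the model (1), which excludes column separation and unsteady friction. The constants in the logarithmic bounds of Theorem 1 are not optimized. We do not know whether the factor $n^2$ in its Darcy–Weisbach term is necessary.

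## Appendix A: Proof of Proposition 1

Let $p$ be the deviation of $p_b$ from a setpoint. For a bounded Lipschitz function $a$, connect $b$ to the ground by the device

$$\dot r=p,\qquad\dot\zeta=-\zeta+a(r)p,\qquad q=r+a(r)\zeta .$$

Its steady states are $p=\zeta=0$, $r=\bar q$. The storage $\frac12(r-\bar q)^2+\frac12\zeta^2$ has derivative $(q-\bar q)p-\zeta^2$, so the device is EIP.

Anchor $b$ by a frictionless pipe with unit impedance and unit travel time, ending at an ideal regulator with the same setpoint. Start at rest and inject $u=\min\{t,1\}$. No reflection returns before $t=2$, so until then $p=u-r-a(r)\zeta$.

For $a\equiv1$ we have $p(0)=0$ and $\dot p(0^+)=1$. Hence there is $t_0\in(0,1)$ with $p>0$ on $(0,t_0]$. Let $p_0,r_0,\zeta_0>0$ be the values at $t_0$. For large $M$, now take $a=1$ on $(-\infty,r_0]$, $a=-M$ on $[r_0+M^{-2},\infty)$, and $a$ affine in between. This does not change the solution up to $t_0$.

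After $t_0$, as long as $r\le r_0+M^{-2}$ and $|\zeta-\zeta_0|\le\min\{\zeta_0/2,p_0/4\}$, we have

$$\dot r=p\ge p_0/2,\qquad|d\zeta/dr|\le M+3\zeta_0/p_0 .$$

Thus $r$ reaches $r_0+M^{-2}$ within time $2M^{-2}/p_0$, while $\zeta$ changes by $O(1/M)$. At that instant $p=u-r+M\zeta\ge M\zeta_0/2$, which is unbounded in $M$. ∎

## Appendix B: Proof of Proposition 2

For a resistor, $\delta d\,\delta q\ge0$. A capacitor $C\dot d=q$ has the storage $\frac12C\,\delta d^2$. For the pumps we use the storage functions of [1]. Along (4),

$$\tfrac{d}{dt}\tfrac12\big(J_P\delta\chi^2+C_P\delta p_P^2+Q_I\delta r^2\big)=-R_P\delta\chi^2+\delta d\,\delta q .$$

Since $d+p^*=Q_I\frac{d}{dt}(-r)$, this pump is a regulator. Along (5),

$$\tfrac{d}{dt}\tfrac12\Big(C_P\delta p_P^2+\frac{(C_P\delta p_P+Q_I\delta r)^2+Q_IJ_P\delta q_P^2}{\kappa}\Big)=-\frac{Q_IR_P}{\kappa}\delta q_P^2+\delta d\,\delta q .$$

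For (6), let $e=\mu(q)+\vartheta-d$. Then $e,q\ge0$ and $eq=0$, so $\delta e\,\delta q\le0$. As $\mu$ is increasing, $\delta d\,\delta q\ge\delta\vartheta\,\delta q$. The map $\max\{0,\cdot\}$ is nondecreasing with slope at most one, so $\delta\vartheta(\delta r+K_P\delta q)\ge\delta\vartheta^2$. Therefore

$$K_P\,\delta d\,\delta q\ge\delta\vartheta(\delta\vartheta-\delta r)\ge\delta r(\delta\vartheta-\delta r)=\tfrac{d}{dt}\tfrac12T_I\,\delta r^2 .\qquad∎$$

## Appendix C: Proofs of Lemmas 1 and 2

*Lemma 1.* By (1), the energy of the difference in pipe $i$ has derivative $-[\delta p\,\delta q]_0^{\tau_i}-\int\delta\lambda\,\delta q$. Add these identities, the relations $\delta d\,\delta q=\delta\lambda\,\delta q$ for resistors, and (2) for the other devices. The node balances reduce the port terms to $\sum_jv_j\delta p_j$. This is (8).

Orient the anchor of $j$ away from $j$, and regard $\psi$ as a function of the travel time along the lead. Define the weight

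$$\alpha=\psi(\theta_j)\mathbf 1_{\text{main path}}+\big(\psi-\psi(\theta_j)\big)\mathbf 1_{\text{lead}} .$$

Then $0\le\alpha\le\psi$ on the lead, and $\alpha=\psi(\theta_j)$ on the rest of the anchor. Let $P$ be any pressure field that is $H^1$ on the pipes and vanishes at the ground, with device drops $d_i(P)$. Sum the decrements of $\psi(\theta_j)P$ along the main path and of $(\psi-\psi(\theta_j))P$ along the lead. Both products vanish at the far end, so

$$P_j=-\int_{\text{lead pipes}}\psi'P\,d\xi-\int_{\text{pipes}}\alpha\,\partial_\xi P\,d\xi+\sum_{\text{devices}}\alpha\,d_i(P). \tag{16}$$

Take $P=\delta p$. On pipes, $-\partial_\xi\delta p=Z_i\partial_t\delta q+\delta\lambda$. The drop is $\delta\lambda$ on resistors, $\pm Q_i\delta\dot r_i$ on regulators, and zero on ideal regulators. This gives the identity in (9) with the following choices:

- $f_j$ has flow component $\alpha$ on the pipes and $r_i$-component $\pm\alpha$ on the regulators;
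- $g_j$ has pressure component $-Z_i\psi'$ on the pipes of the lead;
- $\varphi_j=\int_j\alpha\,\delta\lambda$.

All other components are zero, so every $f_j$ is orthogonal to every $g_{j'}$. The Cauchy–Schwarz inequality and (7) give $|\varphi_j|\le\sqrt{\varrho D}$.

Let $Z(\xi)\le Z$ be the impedance along the lead. Then $\|g_j\|^2=\int_0^{\theta_j}Z(\xi)\psi'^2$. By Assumption 2(a), the inertance outside the lead is at most $\int_0^{\theta_j}(Z-Z(\xi))$. Since $\psi$ is nonincreasing,

$$\|f_j\|^2\le\int_0^{\theta_j}Z(\xi)\psi^2+\psi(\theta_j)^2\int_0^{\theta_j}\big(Z-Z(\xi)\big)\le Z\int_0^{\theta_j}\psi^2 .\qquad∎$$

*Lemma 2.* Let $\eta=y-\sum_jv_jf_j$. By orthogonality, $\langle g_j,y\rangle=\langle g_j,\eta\rangle$. From (8) and (9),

$$\begin{aligned}\tfrac{d}{dt}\tfrac12\|\eta\|^2&\le-D+\sum_jv_j\big(\delta p_j-\langle f_j,\dot y\rangle\big)-\sum_j\dot v_j\langle f_j,\eta\rangle\\&\le-D+|v|\sqrt{\varrho D}+\beta\|\eta\|,\end{aligned}$$

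where $\beta=F_0|\dot v|+F_1|v|$. Hence $V=\|\eta\|^2+\int_{t_0}^tD$ satisfies $\dot V\le\varrho|v|^2+2\beta\sqrt V$. The square-root form of Gronwall's inequality yields

$$\sqrt{V(t_1)}\le\Big(V(t_0)+\varrho\int|v|^2\Big)^{1/2}+\int\beta .$$

Using $\|y-\eta\|\le F_0|v|$ at $t_0$ and $t_1$ gives (11). ∎

## Appendix D: Proof of Theorem 1

Fix $t>0$. All times in the proof of (a) are at most $t$. For a signal $a$, write

$$\delta_ha(t')=a(t')-a(t'-h),\qquad M_ha(t')=\frac1h\int_{t'-h}^{t'}a .$$

Then $M_ha-M_{2h}a=\frac12M_h\delta_ha$.

*Step 1: a provisional friction bound.* On the anchors, put $w=|q|^{1/2}q$ and $[w]_j^2=\int_jkw^2$. Define

$$X=2K^{2/3}\max_j\ \operatorname*{ess\,sup}_{t'\le t}\,[w(t')-\bar w]_j^{2/3}.$$

This number is finite because the flows are locally bounded. Since $\big||q|-|\bar q|\big|^3\le(w-\bar w)^2$, Hölder's inequality gives $\int_jk|q|\le\int_jk|\bar q|+X/2$. The secant slope of $|q|q$ between $q$ and $\tilde q$ is at most $|q|+|\tilde q|$. So (7) holds with $\varrho=R+X$ whenever $x$ is compared with a backward shift of itself or with $\bar x$.

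The Cauchy–Schwarz inequality on the interval between $q$ and $\tilde q$ also gives $\delta(|q|q)\,\delta q\ge\frac89(\delta w)^2$. Hence

$$[\delta w]_j^2\le\tfrac98D. \tag{17}$$

Set $\gamma=2\sqrt Z+\sqrt\varrho$, so that

$$Z+R\le\gamma^2\le5(Z+R+X).$$

For $\ell>0$ and $\psi(\xi)=e^{-2\xi/\ell}$, the bounds (10) allow $F_0=\frac12\sqrt{Z\ell}$ and $F_1=\sqrt{Z/\ell}$. With this choice,

$$2F_0+\ell F_1+\sqrt{\varrho\ell}=\gamma\sqrt\ell. \tag{18}$$

*Step 2: energy of the shifts.* Let $y=\delta_hx$, $v=\delta_hu$ and $\ell=\max\{h,T\}$. By (3), which also implies $|\dot u|\le\Delta/T$,

$$\int_{\mathbb R}|v|\le h\Delta,\qquad\int_{\mathbb R}|\dot v|\le\frac{2h\Delta}{\ell},\qquad|v|\le\frac{h\Delta}{\ell}.$$

Moreover $y(0)=0$ and $v(0)=0$. Since $v$ vanishes eventually, $|v(t_1)|\le\int_{t_1}^\infty|\dot v|$. Lemma 2 and (18) give, for $0\le t_1\le t$,

$$\Big(\|y(t_1)\|^2+\int_0^{t_1}D\Big)^{1/2}\le\frac{\gamma\Delta h}{\sqrt{\max\{h,T\}}}. \tag{19}$$

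*Step 3: from energy to averages.* Suppose that $\|y\|\le E$ and $\int D\le E^2$ on a window of length $h$. Integrate (9) at $b$ over this window, with $\ell=h$ in (18). Together with (17), this yields

$$|M_h\delta p_b|\le\frac{\gamma E}{\sqrt h},\qquad[M_h\delta w]_j\le\sqrt{\tfrac98}\,\frac{E}{\sqrt h}. \tag{20}$$

For $y=\delta_hx$, (19) allows $E/\sqrt h=\gamma\Delta\min\{1,\sqrt{h/T}\}$.

*Step 4: the largest scale.* Let $N=n-7$ and $H=2^NT\ge\min\{t,\Theta\}$. For $t'\le t$, either $t'-H\le0$ or $H\ge\Theta$. In both cases $\|x(t'-H)-\bar x\|\le\gamma\Delta\sqrt H$.

Apply Lemma 2 to $y=x-\bar x$ and $v=u$, with $t_0=t'-H$, $t_1\le t'$ and $\ell=H$. The bracket that multiplies $F_0$ is at most $2\Delta$, and $|v|\le\Delta$. Thus (20) holds on $[t'-H,t']$ with $E/\sqrt H=2\gamma\Delta$.

*Step 5: summation.* For $a=p_b$ at every time, and for $a=w$ at almost every time,

$$a-\bar a=M_H(a-\bar a)+\frac12\sum_{h=H/2,\,H/4,\dots}M_h\delta_ha .$$

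There are $N$ scales $h\ge T$. The scales $h<T$ have total weight $\sum_{i\ge1}2^{-i/2}<3$. The first term has the weight of four scales. Consequently,

$$|p_b-\bar p_b|\le\tfrac12n\gamma^2\Delta,\qquad[w-\bar w]_j\le\tfrac12\sqrt{\tfrac98}\,n\gamma\Delta. \tag{21}$$

The second inequality gives $X^{3/2}\le\frac32Kn\gamma\Delta$, and therefore

$$X^3\le\tfrac{45}{4}(Kn\Delta)^2(Z+R+X).$$

If $X\ge Z+R$, this implies $X\le5Kn\Delta$. In either case $\gamma^2\le10\max\{Z+R,5Kn\Delta\}$. The first inequality in (21) is then (12).

*Step 6: part (b).* Now $\varrho=0$ and $\gamma^2=4Z$. The choice $\psi\equiv1$ gives $g_j=0$ and $\|f_j\|^2\le L$. As in Step 2,

$$\|\delta_hx\|\le2\sqrt L\,\Delta\min\{1,h/T\}.$$

Hence $\|\dot x\|\le2\sqrt L\Delta/T$. By (9), $p_b-\bar p_b=\langle f_b,\dot x\rangle$ almost everywhere. This proves the first bound in (13).

For the second bound, let $N=\lceil\log_2^+(\tau/T)\rceil$ and $H=2^NT\ge\tau$. Since $M_hp_b(t)\to\bar p_b$ as $h\to\infty$, we may sum $\frac12M_h\delta_hp_b$ over all $h=2^iT$, $i\in\mathbb Z$. By Step 3, the scales $h<H$ contribute at most $2Z\Delta(N+1+\sqrt2)$. For $h\ge H$, the choice $\psi\equiv1$ gives $\frac12|M_h\delta_hp_b|\le2L\Delta/h$. These terms add up to at most $4Z\Delta$. The total is less than $Z\Delta(2N+9)$. ∎

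## Appendix E: Proof of Theorem 2

*Step 1: the impedance matrix.* By (19) with $\varrho=R$, the state grows at most linearly, so we can take Laplace transforms of the deviations. Consider the pressure fields that are $H^1$ on the pipes, vanish at the ground and have zero drop across ideal regulators. On this space define

$$B_s(P,\phi)=\sum_{\text{pipes}}\int\Big(\frac{\partial_\xi P\,\partial_\xi\phi}{sZ_i+\lambda_i'}+\frac{sP\phi}{Z_i}\Big)d\xi+\sum_{\text{other devices}}Y_i(s)\,d_i(P)\,d_i(\phi).$$

The transformed model reads $B_s(P,\phi)=\sum_jU_j\phi_j$ for all $\phi$. For $\operatorname{Re}s>0$, the form is symmetric and holomorphic in $s$, and $\operatorname{Re}B_s(P,\bar P)$ is coercive. By the Lax–Milgram lemma, $P_b=\sum_jW_{bj}(s)U_j$ with a symmetric, positive real matrix $W$.

*Step 2: the positive real axis.* Let $s>0$. For a non-ideal regulator, apply (2) to a trajectory proportional to $e^{st}$. This gives $Y_id_i^2\ge sQ_ir_i^2=d_i^2/(sQ_i)$. Such trajectories with $d_i\neq0$ exist for all but finitely many $s$, so by continuity $1/Y_i(s)\le sQ_i$ for all $s>0$.

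The Cauchy–Schwarz inequality applied to (16) now yields

$$P_j^2\le B_s(P,P)\,\big(s\|f_j\|^2+\|g_j\|^2/s+R\big).$$

For a unit injection at $j$ we have $P_j=B_s(P,P)=W_{jj}(s)$. Choose $\psi(\xi)=\cosh(s(\theta_j-\xi))/\cosh(s\theta_j)$ on $[0,\theta_j]$, and constant beyond. Then (10) gives

$$W_{jj}(s)\le Z\tanh(s\theta_j)+R\le Z\min\{1,s\tau\}+R. \tag{22}$$

*Step 3: the scalar response.* We use Cauer's representation [18]: a scalar positive real function $W$ that stays bounded as $s\to+\infty$ has the form

$$W(s)=\int_{[0,\infty)}\frac{s}{s^2+\omega^2}\,d\nu(\omega),\qquad\nu\ge0,\qquad\int\frac{d\nu}{1+\omega^2}<\infty .$$

Its response to $u_j$ at time $t$ is $\int I(\omega)\,d\nu(\omega)$, where

$$I(\omega)=\int_0^t\dot u_j(t')\,\frac{\sin\omega(t-t')}{\omega}\,dt' .$$

Put $s_0=1/\max\{t,T\}$ and $s_1=2/T$. By (3),

$$|I(\omega)|\le\Delta_j\min\{1/s_0,\ 1/\omega,\ s_1/\omega^2\}.$$

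The last of these bounds follows from one integration by parts and $|\dot u_j(t)|\le\operatorname{Var}_{[t,\infty)}(\dot u_j)$.

Define the linear functional

$$\mathcal F[W]=\frac2\pi\int_{s_0}^{s_1}W(s)\frac{ds}{s}+W(s_0)+W(s_1),$$

and let $\Phi(a)=\frac2\pi\arctan\frac1a+\frac{a}{1+a^2}$. We claim that $\Phi(a)\ge\min\{1,1/a\}$. For $a\ge1$, each summand is at least $1/(2a)$. For $a=\tan\beta\le1$, we have $\Phi=1-\frac{2\beta}{\pi}+\frac12\sin2\beta\ge1$. As $s_0<s_1$, it follows that

$$\omega\,\mathcal F\Big[\frac{s}{s^2+\omega^2}\Big]=\Phi\Big(\frac\omega{s_1}\Big)+\Phi\Big(\frac{s_0}\omega\Big)-1\ge\min\Big\{\frac\omega{s_0},\,1,\,\frac{s_1}\omega\Big\}.$$

Divide by $\omega$, extend to $\omega=0$ by continuity, and integrate against $\nu$. The response is then at most $\Delta_j\mathcal F[W]$ in modulus.

*Step 4: conclusion.* The functions $W_\pm=W_{bb}\pm2W_{bj}+W_{jj}$ are positive real, and by (22) they are bounded on the positive axis. Since $W_{bj}=\frac14(W_+-W_-)$, the contribution of $u_j$ to $p_b(t)$ is at most

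$$\tfrac14\Delta_j\mathcal F[W_++W_-]=\tfrac12\Delta_j\mathcal F[W_{bb}+W_{jj}]\le\Delta_j\,\mathcal F\big[Z\min\{1,s\tau\}+R\big].$$

We have $\mathcal F[1]=\frac2\pi\ln(s_1/s_0)+2\le\Lambda(t/T)$, because $2+\frac2\pi\ln2<2.45$. With $\tau'=\max\{\tau,T\}$, this proves (14) for $t\le\tau'$. For $t>\tau'$,

$$\mathcal F[\min\{1,s\tau'\}]=\frac2\pi\Big(1-\frac{\tau'}t+\ln\frac{2\tau'}T\Big)+\frac{\tau'}t+1\le\Lambda(\tau/T).$$

Summing over $j$ completes the proof. ∎

## Appendix F: Proof of Theorem 3

We realize, as a reflection coefficient, the extremal function in Landau's problem on partial sums of bounded power series [19]. The realization uses the known correspondence between Schur's algorithm and layered transmission lines [20].

*Step 1: polynomials.* Let $c_k=4^{-k}\binom{2k}{k}$ be the Taylor coefficients of $(1-z)^{-1/2}$. Fix an integer $m\ge0$ and put

$$\Pi_0(z)=\sum_{k=0}^mc_kz^k,\qquad G_m=\sum_{k=0}^mc_k^2 .$$

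For a polynomial $\Pi$ of degree $e$, write $\Pi^*(z)=z^e\Pi(1/z)$. For $i=1,\dots,m$, let $\sigma_i$ be the leading coefficient of $\Pi_{i-1}$, and set

$$\Pi_i=\frac{\Pi_{i-1}-\sigma_i\Pi_{i-1}^*}{1-\sigma_i^2}.$$

Suppose that $\Pi_{i-1}$ has coefficients $1=a_0>\dots>a_e>0$ with $e\ge1$, as $\Pi_0$ does for $m\ge1$. Then $\sigma_i=a_e\in(0,1)$, and the numbers $(a_k-a_ea_{e-k})/(1-a_e^2)$ decrease strictly from 1 at $k=0$ to 0 at $k=e$. So $\Pi_i$ has the same form with degree $e-1$. By induction, all $\sigma_i$ lie in $(0,1)$, and $\Pi_m=1$.

The recursion can be inverted as $\Pi_{i-1}=\Pi_i+\sigma_iz\Pi_i^*$. Hence $S_i=-\Pi_i^*/\Pi_i$ satisfies

$$S_{i-1}=\frac{-\sigma_i+zS_i}{1-\sigma_izS_i},\qquad S_m=-1. \tag{23}$$

Since $\Pi_0^2=(1-z)^{-1}+O(z^{m+1})$, the Taylor coefficients of $-S_0$ up to order $m$ add up to

$$[z^m]\frac{\Pi_0^*}{(1-z)\Pi_0}=[z^m]\,\Pi_0^*\Pi_0=G_m .$$

Log-convexity of the gamma function gives $c_k^2\ge1/(\pi(k+\frac12))$, so

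$$G_m\ge1+\frac1\pi\ln\frac{2m+3}{3}.$$

*Step 2: the pipeline.* Starting at $b$, connect frictionless pipes $0,\dots,m$ in series, and end at an ideal regulator to the ground. Pipe 0 has impedance $Z_0$ and travel time $(m+1)T/2$. Pipe $i\ge1$ has travel time $T/2$ and impedance

$$Z_i=Z_{i-1}\frac{1-\sigma_i}{1+\sigma_i}<Z_{i-1}.$$

The total travel time is $(m+\frac12)T$. The solution is a locally finite sum of traveling ramps.

With $z=e^{-sT}$, the input impedance of pipe $i\ge1$ is $Z_i(1+zS)/(1-zS)$, where $S$ is the pressure reflection coefficient at its far end. The regulator reflects with coefficient $-1$, and $(Z_i-Z_{i-1})/(Z_i+Z_{i-1})=-\sigma_i$. The reflection coefficients therefore obey (23) and equal $S_i$. The impedance at $b$ is

$$Z_0\frac{1+z^{m+1}S_0}{1-z^{m+1}S_0}=Z_0\big(1+2z^{m+1}S_0+O(z^{2m+2})\big).$$

At $t=(2m+2)T$, the delayed ramp $u(t-kT)$ equals $\Delta$ for $k\le2m+1$ and zero otherwise. Thus

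$$p_b(t)-\bar p_b=-(2G_m-1)Z_0\Delta. \tag{24}$$

For (a), choose $Z_0=Z$ and $m=\lfloor\tau/T-\frac12\rfloor$. The travel time is then at most $\tau$, we have $t\le2\tau+T$, and $m+\frac32>\tau/T$. Therefore

$$2G_m-1\ge\frac2\pi\ln\frac\tau T+1-\frac2\pi\ln\frac32\ge\frac2\pi\ln\frac\tau T+0.74 .$$

For (b), choose $m$ with $t=(2m+2)T$ and take $Z_0=R$. Add a linear resistor $R$ in parallel with the pipeline. The resistor and the regulator form an anchor with zero travel time and zero inertance, so Assumption 2 holds for all $Z,\tau>0$. The impedance at $b$ becomes $\frac R2(1+z^{m+1}S_0)$. Hence

$$p_b(t)-\bar p_b=-\frac{R\Delta}{2}(G_m-1)\le-\frac{R\Delta}{2\pi}\ln\frac{t}{3T}.\qquad∎$$

## References

[1] F. Strehle, J. E. Machado, M. Cucuzzella, A. J. Malan, J. M. A. Scherpen, and S. Hohmann, "A unifying passivity-based framework for pressure and volume flow rate control in district heating networks," arXiv:2305.12139, 2023.

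[2] H. Boysen and J. E. Thorsen, "How to avoid pressure oscillations in district heating systems," Danfoss technical article, 2003.

[3] N. Joukowsky, "Über den hydraulischen Stoss in Wasserleitungsröhren," *Mém. Acad. Imp. Sci. St.-Pétersbourg*, ser. 8, vol. 9, 1900.

[4] J. Michaud, "Coups de bélier dans les conduites," *Bull. Soc. Vaudoise Ing. Archit.*, vol. 4, 1878.

[5] M. S. Ghidaoui, M. Zhao, D. A. McInnis, and D. H. Axworthy, "A review of water hammer theory and practice," *Appl. Mech. Rev.*, vol. 58, 2005.

[6] R. W. Angus, "Water-hammer pressures in compound and branched pipes," *Trans. ASCE*, vol. 104, 1939.

[7] B. W. Karney and D. McInnis, "Transient analysis of water distribution systems," *J. AWWA*, vol. 82, 1990.

[8] M. Greco and A. Carravetta, "Water hammer in branched networks," in *Proc. 28th IAHR World Congress*, Graz, 1999.

[9] H. Egger and T. Kugler, "Damped wave systems on networks: Exponential stability and uniform approximations," arXiv:1605.03066, 2016.

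[10] H. Gernandt and D. Hinsen, "Stability and passivity for a class of distributed port-Hamiltonian networks," arXiv:2212.02792, 2022.

[11] A. H. Zemanian, "Bounds existing on the time and frequency responses of various types of networks," *Proc. IRE*, vol. 42, 1954.

[12] S. Nordebo and M. Štumpf, "Time-domain constraints for positive real functions: Applications to the dielectric response of a passive material," arXiv:2402.04806, 2024.

[13] A. Pavlov and L. Marconi, "Incremental passivity and output regulation," *Syst. Control Lett.*, vol. 57, 2008.

[14] L. Tartar, "Interpolation non linéaire et régularité," *J. Funct. Anal.*, vol. 9, 1972.

[15] H. Brezis and T. Gallouet, "Nonlinear Schrödinger evolution equations," *Nonlinear Anal.*, vol. 4, 1980.

[16] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[17] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, 2019.

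[18] W. Cauer, "The Poisson integral for functions with positive real part," *Bull. Amer. Math. Soc.*, vol. 38, 1932.

[19] E. Landau, "Abschätzung der Koeffizientensumme einer Potenzreihe," *Arch. Math. Phys.*, ser. 3, vol. 21, 1913.

[20] A. M. Bruckstein and T. Kailath, "Inverse scattering for discrete transmission-line models," *SIAM Rev.*, vol. 29, 1987.
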